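# A SHORT PROOF OF THE RATES OF WAVELET THRESHOLDING FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We give a short and self-contained proof of the risk bounds of Chesneau, Kachour and Maillot for wavelet hard thresholding with functional data. The square of the thresholding function is majorized by a hyperbolic cosine, whose expectation factorizes over the observations. No tail probability, fourth moment, truncation or general theorem on thresholding is needed. The same argument covers density and regression estimation, gives explicit constants, and allows a finer resolution level that saves a logarithmic factor in regression.

**Key-Words:**

- *functional data; hard thresholding; oracle inequality; weak Besov spaces; exponential moments.*

**AMS Subject Classification:**

- 62G07, 62G08, 62G20.

## 1. INTRODUCTION

In many experiments each observation is a whole curve, which is naturally modelled as a random element of an infinite-dimensional space (see, e.g., [16] and [10]). Once a reference measure is fixed on that space, densities and regression functions can be expanded in an orthonormal basis. Projection estimators of the density were studied in [5], and [15] considered a linear estimator built on the wavelet bases of [11]. Both have to be tuned to the unknown smoothness. Chesneau, Kachour and Maillot [3] obtained adaptivity through the hard thresholding rule of [9]. Their main result, [3, Theorem 3.1], bounds the mean integrated squared error of the density estimator by $C(\ln n/n)^\theta$ on the intersection of a Besov space and a weak Besov space. Its counterpart for regression, [3, Theorem 4.1], has the rate $((\ln n)^2/n)^\theta$.

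The proofs in [3] delegate the analysis of the thresholding rule to [12, Theorem 3.1]. The hypotheses of that theorem are checked with the Rosenthal and Bernstein inequalities and, in regression, with a truncation of the noise. Oracle inequalities for thresholding can also be derived from model selection, as in [17].

The most economical earlier approach that we know goes back to [6]. A recent version, for soft thresholding of blocks, is given in [13, Lemma C.1, Theorem 3.2 and Proposition 3.3]. Writing $\xi$ for the error of an empirical coefficient and $\lambda$ for the threshold, it has three stages. A deterministic lemma bounds the loss on the event $\{|\xi|\le\lambda/2\}$ and on its complement. A concentration inequality bounds the tail of $\xi$. Finally, the tail bound is converted into a bound for $E(\xi^2\mathbb{I}_{\{|\xi|>\lambda/2\}})$.

We show that these stages can be bypassed. For a large coefficient, the triangle inequality and the variance suffice. For a small one, we use an inequality between two functions of a real variable: if $T$ is hard thresholding at $\kappa\tau$, with $\tau=\sqrt{\ln n/n}$, $\kappa\ge2$ and $n\ge3$, then

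$$T(y)^2\le \kappa^2\tau^2 n^{-\kappa}\left(n^{y/\tau}+n^{-y/\tau}\right),\qquad y\in\mathbb{R}.$$

When $y$ is a sample mean, each exponential is a product of independent factors, and Taylor's formula bounds its expectation in one line. The sample space is never split into events, the summands are not centered, and no parameter is optimized. The summands need not be bounded either, so regression requires no separate argument.

The ingredients have classical origins. Bounding the risk of a coefficient in two ways, according to its true size, is the idea behind the Gaussian oracle inequalities of [8] (see [1] for other noise distributions). Exponential majorization is the device of Bernstein and Chernoff (see [2]), applied here to $T^2$ instead of an indicator function. The summation over a weak Besov space is standard in nonlinear approximation (see [7] and [4]). Our contribution is the direct proof obtained by combining them.

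Section 2 fixes the bases and the function spaces. The results for the density model and the regression model are stated in Sections 3 and 4, and proved in Section 5. The Appendix explains a convention that is left implicit in [3].

## 2. WAVELET BASES AND DECOMPOSITION SPACES

### 2.1. Wavelet bases

Let $\nu$ be a $\sigma$-finite measure on a measurable space $S$. Let $H$ be a separable Hilbert space of real functions on $S$, with inner product $\langle u,v\rangle=\int_S uv\,d\nu$, norm $\|\cdot\|$ and orthonormal basis $\mathcal{E}=\{e_j;\ j\in\Lambda\}$. The set $\Lambda$ is partitioned into nonempty finite sets $\mathcal{I}_0,\mathcal{J}_0,\mathcal{J}_1,\dots$, and $\mathcal{J}_k$ is called the $k$-th level.

We work with any orthonormal basis $\{\phi_\ell,\ \ell\in\mathcal{I}_0;\ \psi_{k,\ell},\ k\ge0,\ \ell\in\mathcal{J}_k\}$ of $H$ such that

$$\psi_{k,\ell}(x)=\sum_{j\in\mathcal{J}_k}u_{j,\ell}\,e_j(x),\qquad x\in S, \tag{2.1}$$

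for some real numbers $u_{j,\ell}$. The wavelet bases of [11] used in [3] have this form, $u_{j,\ell}$ being a normalized value of $e_j$ at a node of $S$. The nodes play no role in our proofs. For $f\in H$, put $\alpha_\ell=\langle f,\phi_\ell\rangle$ and $\beta_{k,\ell}=\langle f,\psi_{k,\ell}\rangle$.

As in [3, (2.3)], we assume that, for some constant $C_{\mathcal E}$,

$$\sup_{x\in S}\sum_{j\in\mathcal{J}_k}e_j(x)^2\le C_{\mathcal E}|\mathcal{J}_k|,\qquad k\ge0. \tag{2.2}$$

The assumption [3, (2.2)] will not be needed.

The levels are understood to be listed by increasing size, at least up to a constant $K\ge1$:

$$|\mathcal{J}_k|\le K|\mathcal{J}_m|,\qquad k\le m. \tag{2.3}$$

This convention is tacit in [3], where it is used in (5.5) and (5.14). The Appendix shows that the density theorem is false if it is simply omitted. We write $A=\sqrt{KC_{\mathcal E}}$.

### 2.2. Decomposition spaces

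Let $\theta\in(0,1)$. A function $f\in H$ belongs to the Besov space $\mathcal{B}^{\theta/2}_\infty(H)$ if, for some $R>0$,

$$\sum_{k\ge m}\sum_{\ell\in\mathcal{J}_k}\beta_{k,\ell}^2\le R\,|\mathcal{J}_m|^{-\theta},\qquad m\ge0. \tag{2.4}$$

It belongs to the weak Besov space $\mathcal{W}^{2(1-\theta)}(H)$ if, for some $R>0$,

$$\#\{(k,\ell);\ |\beta_{k,\ell}|\ge\lambda\}\le R\,\lambda^{-2(1-\theta)},\qquad\lambda>0. \tag{2.5}$$

When $f$ lies in both spaces, $R$ denotes a constant for which both inequalities hold.

## 3. DENSITY ESTIMATION

### 3.1. Problem statement

We observe i.i.d. random elements $X_1,\dots,X_n$ of $S$. Their density $f$ with respect to $\nu$ belongs to $H$ and satisfies, for a known constant $C_f$,

$$\sup_{x\in S}f(x)\le C_f. \tag{3.1}$$

### 3.2. Estimator

For a constant $\kappa>0$, put

$$\tau=\sqrt{\frac{\ln n}{n}},\qquad T(y)=y\,\mathbb{I}_{\{|y|\ge\kappa\tau\}}.$$

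The estimator of [3] is

$$\hat f=\sum_{\ell\in\mathcal{I}_0}\hat\alpha_\ell\,\phi_\ell+\sum_{k=0}^{m_n}\sum_{\ell\in\mathcal{J}_k}T(\hat\beta_{k,\ell})\,\psi_{k,\ell}, \tag{3.2}$$

with the empirical coefficients

$$\hat\alpha_\ell=\frac1n\sum_{i=1}^n\phi_\ell(X_i),\qquad \hat\beta_{k,\ell}=\frac1n\sum_{i=1}^n\psi_{k,\ell}(X_i).$$

The last level $m_n$ is the integer determined by

$$t_n/2<|\mathcal{J}_{m_n}|\le t_n, \tag{3.3}$$

where $t_n=n/\ln n$. As in [3], this definition presupposes that there is exactly one such integer when $n$ is large.

### 3.3. Results

The following statement is [3, Theorem 3.1], with the constants made explicit.

**Theorem 3.1.** *In the setting of Subsections 2.1 and 3.1, put $V=C_fe^{A}$ and let $\hat f$ be the estimator (3.2) with $\kappa\ge V+3$. If $\theta\in(0,1)$ and $f\in\mathcal{B}^{\theta/2}_\infty(H)\cap\mathcal{W}^{2(1-\theta)}(H)$, then, for all large $n$,*

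$$E(\|\hat f-f\|^2)\le C\left(\frac{\ln n}{n}\right)^\theta,$$

*where*

$$C=V|\mathcal{I}_0|+4\kappa^2+\frac{2(\kappa^2+V)R}{\theta}+2R. \tag{3.4}$$

The condition on $\kappa$ involves neither $\theta$ nor $R$. How large $n$ has to be depends only on the sequence $(|\mathcal{J}_k|)$, so the bound is uniform over the densities satisfying (2.4), (2.5) and (3.1). The choice $\theta=2s/(2s+1)$ gives the usual rate $(\ln n/n)^{2s/(2s+1)}$.

## 4. REGRESSION ESTIMATION

### 4.1. Problem statement

We now observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with

$$Y=f(X)+\epsilon.$$

Here $f\in H$ is unknown, $X$ has a known density $g$ with respect to $\nu$, and $\epsilon\sim\mathcal{N}(0,1)$ is independent of $X$. For known positive constants $C_f$ and $c_g$,

$$\sup_{x\in S}|f(x)|\le C_f,\qquad\inf_{x\in S}g(x)\ge c_g. \tag{4.1}$$

The first condition is printed without the absolute value in [3, (4.2)], but it is used there in the above form, through $|Y_1|\le C_f+|\epsilon_1|$.

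### 4.2. Results

**Theorem 4.1.** *In the setting of Subsections 2.1 and 4.1, put $W=C_f+|\epsilon|$ and $V=c_g^{-1}E(W^2e^{AW/c_g})<\infty$. Let $b\in\{1,2\}$. Define $\hat f$ by (3.2) and (3.3), with $\kappa\ge V+3$, $t_n=n/(\ln n)^b$ and*

$$\hat\alpha_\ell=\frac1n\sum_{i=1}^n\frac{Y_i}{g(X_i)}\phi_\ell(X_i),\qquad\hat\beta_{k,\ell}=\frac1n\sum_{i=1}^n\frac{Y_i}{g(X_i)}\psi_{k,\ell}(X_i).$$

*If $\theta\in(0,1)$ and $f\in\mathcal{B}^{\theta/2}_\infty(H)\cap\mathcal{W}^{2(1-\theta)}(H)$, then, for all large $n$,*

$$E(\|\hat f-f\|^2)\le C\left(\frac{(\ln n)^b}{n}\right)^\theta,$$

*with $C$ given by (3.4).*

The case $b=2$ is [3, Theorem 4.1]. The second logarithm arises there from the truncation of the noise. The case $b=1$ shows that it disappears when one keeps the last level of the density estimator, a choice already familiar for regression on an interval (see, e.g., [14]).

## CONCLUSION AND PERSPECTIVES

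Both theorems of [3] follow from one elementary bound for a thresholded sample mean, Proposition 5.1 below. The proofs also give the following extensions without change.

- The function $T$ enters only through $|T(y)-y|\le\kappa\tau$ and $|T(y)|\le|y|\,\mathbb{I}_{\{|y|\ge\kappa\tau\}}$. The results therefore hold for soft thresholding, and for every rule lying between the soft and the hard one.
- In Theorem 4.1, the Gaussian noise can be replaced by any centered noise, independent of $X$, for which $V$ is finite.

We have not considered converse (maxiset) statements, minimax lower bounds, or an unknown design density.

## 5. PROOFS

Throughout this section $n\ge3$, so that $1/n\le\tau^2\le1$.

**Proof of Theorem 3.1:** We begin with a single coefficient.

**Proposition 5.1.** *Let $\bar Z$ be the average of $n$ independent copies $Z_1,\dots,Z_n$ of a real random variable $Z$ with mean $\beta$. Suppose that*

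$$E\left(Z^2e^{\tau|Z|}\right)\le V. \tag{5.1}$$

*Then, for every $\kappa\ge2$,*

$$E\left((T(\bar Z)-\beta)^2\right)\le2(\kappa^2+V)\min(\beta^2,\tau^2)+4\kappa^2\tau^2\,n^{V+1-\kappa}.$$

*Proof.* Suppose first that $|\beta|\ge\tau$. Since $|T(y)-y|\le\kappa\tau$ and $\operatorname{Var}(\bar Z)\le V/n\le V\tau^2$,

$$E\left((T(\bar Z)-\beta)^2\right)\le2\kappa^2\tau^2+2\operatorname{Var}(\bar Z)\le2(\kappa^2+V)\tau^2.$$

Suppose now that $|\beta|<\tau$. The function $u\mapsto u^2n^{-u}$ decreases on $[2,\infty)$, so $u^2\le\kappa^2n^{u-\kappa}$ for $u\ge\kappa$. Taking $u=|y|/\tau$, and recalling that $T(y)=0$ when $u<\kappa$, we get

$$T(y)^2\le\kappa^2\tau^2n^{-\kappa}\left(n^{y/\tau}+n^{-y/\tau}\right),\qquad y\in\mathbb{R}. \tag{5.2}$$

As $\ln n=n\tau^2$, we have $n^{\pm\bar Z/\tau}=\prod_{i=1}^ne^{\pm\tau Z_i}$. Independence, the Taylor bound $e^x\le1+x+x^2e^{|x|}$ and (5.1) give

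$$E\left(n^{\pm\bar Z/\tau}\right)\le\left(1+\tau|\beta|+V\tau^2\right)^n\le e^{(V+1)n\tau^2}=n^{V+1}. \tag{5.3}$$

By (5.2) and (5.3),

$$E\left((T(\bar Z)-\beta)^2\right)\le2\beta^2+2E\left(T(\bar Z)^2\right)\le2\beta^2+4\kappa^2\tau^2n^{V+1-\kappa}.$$

This proves the proposition. □

*The moment condition.* Let $k\le m_n$ and $\ell\in\mathcal{J}_k$. In (2.1) we have $\sum_ju_{j,\ell}^2=\|\psi_{k,\ell}\|^2=1$. The Cauchy–Schwarz inequality, (2.2), (2.3) and (3.3) therefore yield

$$\sup_{x\in S}|\psi_{k,\ell}(x)|\le\sqrt{C_{\mathcal E}|\mathcal{J}_k|}\le A\sqrt{t_n}\le A/\tau. \tag{5.4}$$

The variable $Z=\psi_{k,\ell}(X_1)$ has mean $\beta_{k,\ell}$, and $E(Z^2)\le C_f$ by (3.1). Hence (5.1) holds with $V=C_fe^A$. Likewise, $\hat\alpha_\ell$ has mean $\alpha_\ell$ and variance at most $C_f/n\le V\tau^2$.

*The number of coefficients.* Put $N_n=\sum_{k\le m_n}|\mathcal{J}_k|$. Since $t_n\to\infty$ and $t_{n+1}\le2t_n$, the intervals $(t_n/2,t_n]$ with $n$ large cover a half-line. By the uniqueness of $m_n$, each sufficiently large integer is thus the size of at most one level. Only finitely many levels have a smaller size, because $|\mathcal{J}_k|\to\infty$ by (2.3) and (3.3). As $|\mathcal{J}_k|\le Kt_n$ for $k\le m_n$, we obtain

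$$N_n\le O(1)+(Kt_n)^2\le n^2$$

for large $n$. Since $\kappa\ge V+3$, it follows that $N_n\,n^{V+1-\kappa}\le1$.

*Summation.* Parseval's identity, Proposition 5.1 and (2.4) now give

$$\begin{aligned}
E(\|\hat f-f\|^2)&=\sum_{\ell\in\mathcal{I}_0}\operatorname{Var}(\hat\alpha_\ell)+\sum_{k\le m_n}\sum_{\ell\in\mathcal{J}_k}E\left((T(\hat\beta_{k,\ell})-\beta_{k,\ell})^2\right)+\sum_{k>m_n}\sum_{\ell\in\mathcal{J}_k}\beta_{k,\ell}^2\\
&\le\left(V|\mathcal{I}_0|+4\kappa^2\right)\tau^2+2(\kappa^2+V)\sum_{k,\ell}\min(\beta_{k,\ell}^2,\tau^2)+R\,(t_n/2)^{-\theta}.
\end{aligned}$$

By (2.5),

$$\sum_{k,\ell}\min(\beta_{k,\ell}^2,\tau^2)=\int_0^\tau2\lambda\,\#\{(k,\ell);\ |\beta_{k,\ell}|\ge\lambda\}\,d\lambda\le2R\int_0^\tau\lambda^{2\theta-1}d\lambda=\frac R\theta\,\tau^{2\theta}.$$

Since $\tau^2\le\tau^{2\theta}\le t_n^{-\theta}$, we conclude that

$$E(\|\hat f-f\|^2)\le C\,t_n^{-\theta}, \tag{5.5}$$

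with $C$ as in (3.4). This is Theorem 3.1. □

**Proof of Theorem 4.1:** We still have $t_n\le\tau^{-2}$, so (5.4) remains valid. For $k\le m_n$ and $\ell\in\mathcal{J}_k$, put $Z=Y\psi_{k,\ell}(X)/g(X)$. The noise is centered and independent of $X$, whence $E(Z)=\int_Sf\psi_{k,\ell}\,d\nu=\beta_{k,\ell}$. By (4.1) and (5.4), $|Y|\le W$ and $\tau|Z|\le AW/c_g$. As $W$ is independent of $X$,

$$E\left(Z^2e^{\tau|Z|}\right)\le E\left(W^2e^{AW/c_g}\right)\int_S\frac{\psi_{k,\ell}^2}{g}\,d\nu\le V,$$

which is (5.1). In the same way, $\hat\alpha_\ell$ has mean $\alpha_\ell$ and variance at most $E(W^2)/(c_gn)\le V\tau^2$. The count and the summation above apply unchanged, and give (5.5) with $t_n=n/(\ln n)^b$. □

**Remark 5.1.** The convention (2.3) and the uniqueness of $m_n$ were used only to obtain $\max_{k\le m_n}|\mathcal{J}_k|\le Kt_n$ and $N_n\le n^2$. Both theorems hold, with the same proofs, for any solution $m_n$ of (3.3) that satisfies the first bound and $N_n\le n^a$ for some fixed $a\ge1$, provided that $\kappa\ge V+1+a$. This covers slowly growing levels, such as $|\mathcal{J}_k|=2k+1$, for which (3.3) has several solutions.

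**Remark 5.2.** The factor $e^A$ in the condition on $\kappa$ in Theorem 3.1 can be removed by scaling. With $c=\max(A,\sqrt{C_f})$, the variable $\psi_{k,\ell}(X_1)/c$ satisfies (5.1) with $V=e<3$. Applying Proposition 5.1 to this variable, with $\kappa/c$ in place of $\kappa$, gives the same rate for every $\kappa\ge6c$, with a different constant $C$.

## APPENDIX

The following example is not used in the proofs. It shows that a convention on the levels, such as (2.3), has to be read into [3, Theorem 3.1].

Let $S=[0,1]\cup\{2,3,\dots\}$, let $\nu$ be the Lebesgue measure on $[0,1]$, and let $\Lambda=\{0,1,\dots\}$ and $\mathcal{I}_0=\{0\}$. Let $e_j$ be the $j$-th Walsh function on $[0,1]$, extended by $e_j(i+2)=\mathbb{I}_{\{i=j\}}$ for $i\ge0$. With the nodes $\ell+2$, the matrices $A_k$ and $B_k$ of [3, Subsection 2.1] are identity matrices. The wavelets are then the $e_j$ themselves, and [3, (2.2) and (2.3)] hold with constants equal to $1$, whatever the levels are.

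Choose levels of sizes $2,4,8,\dots$, and insert before each of them a run of levels of size $1$. Then $m_n$ is well defined for large $n$ and takes each value only finitely often. The runs can therefore be made so long that $N_n\ge2^n$ for all large $n$.

Take the uniform density $f=e_0$. All its coefficients $\beta_{k,\ell}$ vanish, so it belongs to all the spaces of Subsection 2.2. Each $\hat\beta_{k,\ell}$ is an average of $n$ independent symmetric signs, and equals $1$ with probability $2^{-n}$. Consequently, for every $\kappa$ and all large $n$, we have $\kappa\tau\le1$ and

$$E(\|\hat f-f\|^2)\ge N_n2^{-n}\ge1.$$
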